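\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{Decentralized Stochastic Linear Control with Heavy-Tailed Observation Noise: Moment Thresholds and Tail Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies which risk requirements a local and a remote controller can meet when the observation noise may have no finite moments. The plant is linear, stabilizable and detectable, the process noise is nondegenerate Gaussian, and uplink packets are lost independently.
We first show that adaptive clipping, with one scalar state per sensor, preserves the moment stability of a linear decentralized loop under i.i.d.\ observation noise of any law. This holds for every information structure, provided that the coefficients are bounded and i.i.d.\ across time frames.
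Then, for every moment order, the exact critical loss probability is obtained over all nonlinear policies, and it does not depend on the observation noise. If the local input affects the output at all, raw measurements without a downlink attain the same threshold as arbitrary coded packets with a perfect downlink.
Finally, for exponentially unstable plants and a regular class of symmetric heavy-tailed densities, the optimal tail of the state is determined with its exact logarithmic constant, when the uplink is perfect or the local controller can stabilize the plant alone. Power-law observation noise then leads to log-normal optimal tails.
\end{abstract}

\section{Introduction}

Rare events enter a networked control system in at least two ways: the network may lose a long run of packets, and a sensor may return a grossly wrong value. Risk constraints are meant to limit their effect on the state. Before such a constraint is traded against average cost, one must know whether it can be met at all. This is unclear when the observation noise is heavy-tailed. With Cauchy noise, for example, a linear law that passes a measurement to the state produces infinite variance, yet an unstable plant cannot be controlled without measurements.

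Several treatments of outliers are available. Robust filters bound the influence of each innovation \citep{MM77,SM94}, and stubborn observers adjust a saturation level dynamically \citep{AZ18}. \citet{CKMY22} allow adversarial corruptions for dynamics that do not grow exponentially. Our concern is the moments and tails of an unstable loop in which the sensor noise has no moment bound and the controllers have different information.

The architecture with a local and a remote controller is studied by \citet{LX18} and \citet{OAN18}. With perfect state observation, the latter paper proves that the average quadratic cost can be made finite exactly when $p\rho^2<1$. Here $p$ is the loss probability and $\rho$ is the largest modulus of a mode that the local input cannot reach. This extends the smart-sensor threshold of \citet{GHM07}. Following \citet{TKRP21}, \citet{JN23} add a risk constraint, in their case on the state variance, and let a partially informed local controller transmit its estimate. They note that certainty equivalence persists for non-Gaussian noise. Their infinite-horizon theorem, however, rests on the Kalman filter and leaves open whether the variance can be bounded under general heavy-tailed observations.

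Raw measurements behave differently from transmitted estimates. The critical probability introduced by \citet{Sin04} was determined by \citet{PS11} for mean-square estimation with Gaussian noise, and it can be strictly below the smart-sensor value. \citet{DS18} show that packet losses alone give the Kalman error a power-law tail.

We consider stabilizable and detectable plants with nondegenerate Gaussian process noise. There are three contributions.

\begin{itemize}
\item[(1)] A linear loop that is stable in the $q$th moment keeps a bounded $q$th moment under i.i.d.\ observation noise of any law, once each observation is adaptively clipped (Theorem \ref{th1}). The coefficients must be bounded and i.i.d.\ across frames, but the information structure is arbitrary. The clippers do not communicate and do not know the noise law. Under sufficiently rare contamination they also preserve the nominal quadratic cost and variance to any given accuracy.

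The adaptive range comes from zooming quantizers \citep{BL00,NE04,KPRS22}, and our Lyapunov function adapts the functional of \citet{NE04}. The additional difficulty here is that each sensor has its own range, which outliers can mislead.

\item[(2)] The critical loss probability is found for every moment order and every i.i.d.\ observation noise, for both coded and raw packets (Theorem \ref{th2}). If the transfer function from the local input to the output is nonzero, the two thresholds coincide and the downlink is unnecessary. If it is zero, the formula of \citet{PS11} holds, extended to all moments and all noise laws. Signalling through the plant is a classical device \citep{AM81,SM06,PS13}; here the plant carries an erasure code.

\item[(3)] Suppose that the plant is exponentially unstable, that the noise density is symmetric and satisfies Assumption \ref{as3}, and that $p=0$ or $\rho<1$. The optimal tail of the state is then found with its exact logarithmic constant, and a certainty-equivalent policy attains it (Theorem \ref{th3}). The proof uses the Bhattacharyya bound and the tilting argument of \citet{SGB67}.
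\end{itemize}

Section 2 formulates the problems. Section 3 develops the clipping method, and Sections 4 and 5 treat moment risk and tail risk. Section 6 contains two examples, and Section 7 concludes.

\textit{\textbf{Notations:}} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced norm, and $y_{a:b}=(y_a,\dots,y_b)$. For a subspace $\mathcal S$, $\Pi_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$, and $\Pi_{\mathcal S}^\perp=I-\Pi_{\mathcal S}$. The letters $c$ and $K$ denote positive constants that may change from line to line.

\section{Problem Formulation}

Consider the system
\begin{equation}\label{sys}
x_{k+1}=Ax_k+B^Lu^L_k+B^Ru^R_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with $x_k\in\R^n$, $y_k\in\R^m$ and $B=[B^L\ B^R]$. The local controller observes $y_k$. The packet sent at time $k$ reaches the remote controller if $\eta_k=1$ and is lost if $\eta_k=0$.

\begin{assumption}\label{as1}
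$(A,B)$ is stabilizable and $(A,C)$ is detectable. The Gaussian vector $x_0$ and the i.i.d.\ sequences $\{w_k\}$, $\{v_k\}$, $\{\eta_k\}$ are mutually independent, $w_k\sim\mathcal N(0,Q_w)$ with $Q_w>0$, and $\PP(\eta_k=0)=p\in[0,1)$. The law of $v_k$ on $\R^m$ is arbitrary.
\end{assumption}

We compare two sets of Borel policies.
\begin{itemize}
\item In $\mathcal U_{raw}$, $u^L_k$ is a function of $y_{0:k}$, and $u^R_k$ is a function of $(\eta_j,\eta_jy_j)_{j\le k}$. There is no encoder and no downlink.
\item In $\mathcal U_{cod}$, $u^L_k$ and a real vector $\pi_k$ are functions of $(y_{0:k},\eta_{0:k})$, and $u^R_k$ is a function of $(\eta_j,\eta_j\pi_j)_{j\le k}$. This set contains $\mathcal U_{raw}$ and the policies of \citet{JN23}.
\end{itemize}

\textbf{Problem (MR).} Given $q>0$, determine when some policy has finite moment risk
\[
J_q(u)=\sup_k\E\big(|x_k|^q+|u^L_k|^q+|u^R_k|^q\big).
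\]

\textbf{Problem (TR).} Determine the fastest attainable decay of $\sup_k\PP(|x_k|>r)$ as $r\to\infty$.

The answers involve two constants of the plant. Let $\mathcal R\subseteq\mathcal K$ be the reachable subspaces of $(A,B^L)$ and $(A,B)$. The first constant, $\rho$, is the spectral radius of the map induced by $A$ on $\R^n/\mathcal R$, with $\rho=0$ if $\mathcal R=\R^n$.

For the second, fix an integer $P\ge1$ such that $(\lambda/\mu)^P=1$ whenever the ratio of two nonzero eigenvalues $\lambda,\mu$ of $A$ is a root of unity. For an eigenvalue $\lambda\ne0$, put
\begin{equation}\label{kappa}
d(\lambda)=\min_{\substack{h\in\mathbb C^n\setminus\{0\}\\ A^Ph=\lambda^Ph}}\frac{\#\{0\le j<P:\ CA^jh\ne0\}}{P},
\qquad
\kappa=\min_{|\lambda|>1}\frac{d(\lambda)}{\ln|\lambda|},
\end{equation}
where $\min\emptyset=\infty$. Thus $d(\lambda)$ is the least fraction of times at which such a mode shows in the output; it describes the eigenvalue cycles of \citet{PS11}. Detectability gives $d(\lambda)>0$ for $|\lambda|\ge1$.

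We write $\Pi_\lambda$ for the spectral projection of $A^P$ at $\lambda^P$. Sums over $\lambda$ contain one term for each value of $\lambda^P$, so that $\sum_\lambda\Pi_\lambda=I$. For every $\sigma>|\lambda|$ we have $\|A^k\Pi_\lambda\|\le K\sigma^k$.

\section{Adaptive Clipping}

This section treats a general linear loop with $s$ sensors,
\begin{equation}\label{loop}
z_{k+1}=F_kz_k+\sum_{i=1}^sG^i_k\hat y^i_k+w_k,\qquad y^i_k=H^i_kz_k+v^i_k.
\end{equation}
The vector $z_k$ collects the states of the plant and of all controllers. The random matrices describe the control laws and the network. In the original design $\hat y^i_k=y^i_k$.

\begin{assumption}\label{as2}
The matrices in \eqref{loop} are bounded by a deterministic constant. For some $T$, the collections of matrices and noises in successive frames of $T$ steps are i.i.d.\ and independent of $z_0$; dependence within a frame is allowed. The product $\Phi$ of the matrices $F_k+\sum_iG^i_kH^i_k$ over a frame satisfies $\E\|\Phi\|^q<1$.
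\end{assumption}

Given $M,a\ge1$, each sensor now runs the following rule, starting from $\ell^i_0=0$:
\begin{equation}\label{clip}
\bar\ell^i_k=\max(\ell^i_k,a),\qquad
\hat y^i_k=y^i_k\min\Big(1,\frac{M\bar\ell^i_k}{|y^i_k|}\Big),\qquad
\ell^i_{k+1}=\max\big(\ell^i_k/2,\ |\hat y^i_k|\big).
\end{equation}
Here $\hat y^i_k=0$ if $y^i_k=0$. Sensor $i$ \emph{clips} at time $k$ if $|y^i_k|>M\bar\ell^i_k$. The rule uses only that sensor's own data, so the information structure is unchanged.

\begin{theorem}\label{th1}
Let $0<q<q_1$ and let Assumption \ref{as2} hold. There are $M$ and $\epsilon_0>0$, depending only on $q$, $q_1$ and the law of the matrices, with the following property. If, for some $b$ and all $i,k$,
\begin{equation}\label{hyp}
\PP(|v^i_k|>b)\le\epsilon_0,\qquad
\E\big[|z_0|^{q_1}+|w_k|^{q_1}+\min(|v^i_k|,a)^{q_1}\big]\le b,
\end{equation}
then \eqref{loop}--\eqref{clip} satisfies $\sup_k\E\big(|z_k|^q+\sum_i|\hat y^i_k|^q\big)\le K(b)$. The bound depends on $a$ and on the laws of $z_0$ and the noises only through $b$.

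In particular, if $z_0$ and $w_k$ have finite moments of order $q_1$, one clipper with $a=1$ gives bounded $q$th moments for every law of the observation noise.
\end{theorem}

\begin{proof}
\emph{Choice of constants.} Replacing $T$ by a multiple, we may assume that $\E\|\Phi\|^q+2^{-Tq}<1/2$. Consider one frame and number its times $0,\dots,T-1$. Let $\bar w$ and $\bar v$ be the largest values of $|w_k|$ and $|v^i_k|$ in it. Since $|\hat y^i_k|\le|y^i_k|$, there is $\Lambda\ge1$, independent of $M$ and $a$, such that $z_0,\dots,z_T$ and all observations of the frame have norm at most $\Lambda(|z_0|+\bar w+\bar v)$, and
\[
|z_T-\Phi z_0|\le\Lambda(\bar w+\bar v)\quad\text{if no sensor clips in the frame.}
\]
Put $\Lambda_1=2^{T+1}\Lambda$. Choose $\delta\in(0,1)$ so small that
\[
X=\max\big(\|\Phi\|+\Lambda\delta,\ 2^{-T},\ 2\Lambda\delta\big)
\]
satisfies $\E X^q\le1/2$. Then choose $\epsilon>0$, and after it $M\ge1$, such that
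\[
\Lambda_1^{s\epsilon q}\le3/2,\qquad q(1+s\epsilon)\le q_1,\qquad 2\Lambda M^{-\epsilon}\le2^{-T}.
\]
At the start of the frame define
\[
N=\max(1,|z|,\delta\ell^1,\dots,\delta\ell^s),\qquad R_i=\max(1,N/\bar\ell^i),\qquad V=N\prod_{i=1}^sR_i^{\epsilon}.
\]
A superscript $+$ denotes the value at the start of the next frame. Since $\bar\ell^i_{k+1}\ge\bar\ell^i_k/2$,
\begin{equation}\label{Ri}
R_i^+\le\max(1,2^TN^+/N)\,R_i.
\end{equation}

\emph{Quiet frames.} Call the frame quiet if $1+\bar w+\bar v\le\delta N$. All states and observations then have norm at most $2\Lambda N$, and
\[
N^+\le\max\big(|z_T|,\ 2^{-T}N,\ 2\Lambda\delta N\big)\le2\Lambda N.
\]
Hence $R_i^+\le\Lambda_1R_i$ for all $i$. If no sensor clips, then $N^+\le XN$, and so
\begin{equation}\label{quiet}
V^+\le X\Lambda_1^{s\epsilon}V.
\end{equation}

Suppose instead that sensor $i$ clips at time $k$. Then $2^{-T}M\bar\ell^i_0\le M\bar\ell^i_k<2\Lambda N$, which gives $1\le\Lambda_1R_i/M$. Also $\ell^i_{k+1}\ge M\bar\ell^i_k$, so $\bar\ell^i_T\ge2^{-T}M\bar\ell^i_0$ and $N^+/\bar\ell^i_T\le\Lambda_1R_i/M$. Together these show that $R^+_i\le\Lambda_1R_i/M$. Therefore $V^+\le2\Lambda M^{-\epsilon}\Lambda_1^{s\epsilon}V$, and \eqref{quiet} holds again.

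\emph{Arbitrary frames.} Rule \eqref{clip} always gives
\[
|\hat y^i_k|\le|H^i_kz_k|+M\ell^i_k+M\min(|v^i_k|,a).
\]
Put $\zeta=\bar w+\min(\bar v,a)$. By induction over the frame, $N^+$ and all $|z_k|$, $|\hat y^i_k|$, $\ell^i_k$ are at most $K_1(N+\zeta)$. Here $K_1$ depends on $M$ but not on $a$. By \eqref{Ri}, $V^+\le K_2(1+\zeta/N)^{1+s\epsilon}V$.

\emph{Drift.} The data of the frame are independent of the past. Combining the two cases,
\[
\E[(V^+)^q\mid\text{past}]\le V^q\Big(\frac34+K_3\,\PP(1+\bar w+\bar v>\delta N\mid N)+K_3N^{-q_1}\E\zeta^{q_1}\Big),
\]
where $K_3$ does not depend on $a$ or $b$. Set $\epsilon_0=1/(16sTK_3)$. By \eqref{hyp}, the probability above is at most $sT\epsilon_0+\PP(\bar w>\delta N-1-b\mid N)$, and $\E\zeta^{q_1}\le Kb$.

Hence the bracket is at most $7/8$ once $N$ exceeds some $N_1(b)$. For $N\le N_1(b)$, both the bracket and $V\le N^{1+s\epsilon}$ are bounded in terms of $b$. Thus
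\[
\E(V^+)^q\le\tfrac78\,\E V^q+K(b).
\]
In the first frame $\E V^q\le1+b$, so $\E V^q$ is bounded over all frames. Since $N\le V$, the bound $K_1(N+\zeta)$ covers the times inside each frame. Finally, with $a=1$, any given law of the observation noise satisfies \eqref{hyp} for large $b$.
\end{proof}

The protection can be added to a quadratic design at an arbitrarily small cost.

\begin{corollary}\label{co1}
Let Assumption \ref{as2} hold with $q=2$. Let $z^*_k,y^{i*}_k$ be the signals of the unclipped loop under nominal noises $v^{i*}_k$, which are included in the frame data. Suppose that $z_0$, $w_k$ and $v^{i*}_k$ have finite moments of order $q_1>2$. There are $M,K,\gamma>0$ such that, for all large $a$ and all noises with $\PP(v^i_k\ne v^{i*}_k)\le a^{-q_1}$, the clipped loop satisfies
\[
\sup_k\E\Big(|z_k-z^*_k|^2+\sum_i|\hat y^i_k-y^{i*}_k|^2\Big)\le Ka^{-\gamma}.
\]
\end{corollary}

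\begin{proof}
Since $\Phi$ is bounded, $\E\|\Phi\|^q<1$ for some $q\in(2,q_1)$. Apply Theorem \ref{th1} with this $q$. Condition \eqref{hyp} holds with one $b$ for all large $a$. Hence $e^i_k=\hat y^i_k-H^i_kz_k-v^{i*}_k$ has uniformly bounded $q$th moment, and
\[
\PP(e^i_k\ne0)\le a^{-q_1}+\PP(|H^i_kz_k+v^{i*}_k|>a)\le Ka^{-q}.
\]
H\"older's inequality gives $\E|e^i_k|^2\le Ka^{2-q}$.

The difference $z_k-z_k^*$ starts at zero and obeys the unclipped loop with the single input $\sum_iG^i_ke^i_k$. Over a frame, its $L^2$ norm is multiplied by at most $(\E\|\Phi\|^2)^{1/2}<1$ and then increased by at most $Ka^{1-q/2}$. Since $\hat y^i_k-y^{i*}_k=e^i_k+H^i_k(z_k-z^*_k)$, the claim holds with $\gamma=q-2$.
\end{proof}

From now on, $x^\circ_k$ and $y^\circ_k$ denote the state and output of \eqref{sys} with zero inputs.

\begin{corollary}\label{co2}
Under Assumption \ref{as1}, for every $q\ge1$ there are estimators $\bar x_k$, based on $y^\circ_{0:k-1}$, with $\sup_k\E|x^\circ_k-\bar x_k|^q<\infty$. Consequently, the error of $\E[x^\circ_k\mid y^\circ_{0:k}]$ has bounded moments of all orders.
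\end{corollary}

\begin{proof}
Choose $L$ with $A-LC$ Schur stable. Let $\bar x_0=0$ and $\bar x_{k+1}=A\bar x_k+L\hat y_k$, where $\hat y_k$ is the clipped version of $y^\circ_k-C\bar x_k$. Theorem \ref{th1} applies to $z_k=x^\circ_k-\bar x_k$. The error of the conditional mean is $z_k-\E[z_k\mid y^\circ_{0:k}]$, whose $L^q$ norm is at most twice that of $z_k$.
\end{proof}

\section{Control with Bounded Moment Risk}

\subsection{Noise-Free Case}

By Theorem \ref{th1}, it is enough to design linear controllers for the system without noise. Within a finite frame only the ranks of the observation matrices matter, and no estimate of their conditioning is needed.

We use the following theorem of \citet{Sch99}. A nonzero complex linear recurrence sequence of order at most $n$, whose characteristic roots are nonzero and have no quotient of distinct roots equal to a root of unity, has at most $K(n)$ zeros.

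\begin{lemma}\label{le1}
There is $K_0$ such that, for every eigenvalue $\lambda\ne0$, every $x\in\mathbb C^n$ with $\Pi_\lambda x\ne0$ and every $\tau\ge1$,
\[
\#\{0\le k<\tau:\ CA^kx\ne0\}\ge d(\lambda)\tau-K_0.
\]
\end{lemma}

\begin{proof}
Call $j\in\{0,\dots,P-1\}$ silent if $CA^{j+Pi}x=0$ for all $i\ge n$. The vectors that satisfy these equations for all silent $j$ form an $A^P$-invariant subspace containing $x$. Since $\Pi_\lambda$ is a polynomial in $A^P$, this subspace contains $\Pi_\lambda x$. It therefore contains an eigenvector $h$ of $A^P$ with eigenvalue $\lambda^P$. Then $CA^jh=0$ for all silent $j$, so at least $d(\lambda)P$ residues are not silent.

For each of these residues, some coordinate of $(CA^{j+Pi}x)_{i\ge n}$ is a nonzero recurrence sequence whose roots are nonzero eigenvalues of $A^P$. By the choice of $P$, Schmidt's theorem bounds its number of zeros independently of $x$.
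\end{proof}

\begin{lemma}\label{le2}
Let $(A,B)$ be stabilizable, $(A,C)$ observable, $p<1$ and $w_k=v_k=0$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] the policy set is $\mathcal U_{cod}$ and $p\rho^q<1$;
\item[(b)] the policy set is $\mathcal U_{raw}$, $B^L\ne0$ and $p\rho^q<1$;
\item[(c)] the policy set is $\mathcal U_{raw}$ and $p^{d(\lambda)}|\lambda|^q<1$ for all $|\lambda|>1$.
\end{itemize}
Then there are a frame length $T$ and admissible controllers, linear in their observations for each loss pattern, such that $x_T=\Phi x_0$ with $\E\|\Phi\|^q<1$.
\end{lemma}

\begin{proof}
In $n$ steps, inputs that are linear in $x$ can steer $x$ to $\Pi^\perp_{\mathcal K}A^nx$. The local input alone can steer it to $\Pi^\perp_{\mathcal R}A^nx$. Stabilizability gives $\|\Pi^\perp_{\mathcal K}A^k\|\to0$. Inputs not specified below are zero.

\emph{Case (b).} By observability there are a row $C_1$ of $C$, a column $B_1$ of $B^L$ and a least $\nu\in\{1,\dots,n\}$ with $C_1A^{\nu-1}B_1\ne0$. Take $\tau>n$, $t_1=\tau+2n$ and $T=\tau+5n$. The frame has four phases.
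\begin{enumerate}
\item The local controller computes $x_0$ from $y_{0:n-1}$.
\item At times $n,\dots,n+\tau-1$ it applies inputs along $B_1$ such that
\[
C_1x_{n-1+\nu+i}=\sum_{l=1}^n(x_0)_l\,i^{\,l-1},\qquad i=1,\dots,\tau.
\]
This is a triangular system with nonzero diagonal, and its solution is linear in $x_0$. Call the frame successful if at least $n$ of these $\tau$ samples arrive. The remote controller then finds $x_0$ by polynomial interpolation, and hence knows $x_{t_1}$.
\item In a successful frame, the remote controller applies its own part of the $n$-step input that steers $x_{t_1}$ to $\Pi^\perp_{\mathcal K}A^nx_{t_1}$. Omitting the local part changes the result only by a vector of $\mathcal R$.
\item The local controller observes for $n$ steps and reconstructs the state. It uses the last $n$ steps to remove the component in $\mathcal R$. It needs no acknowledgment for this.
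\end{enumerate}
Since $\mathcal R\subseteq\mathcal K$ are $A$-invariant,
\[
\Phi=\Pi^\perp_{\mathcal R}A^{2n}\Pi^\perp_{\mathcal K}A^{t_1+n}\ \text{ on success},\qquad
\Phi=\Pi^\perp_{\mathcal R}A^T\ \text{ on failure}.
\]
The first matrix tends to zero as $\tau\to\infty$. Choose $\sigma>\rho$ with $p\sigma^q<1$. The second matrix has norm at most $K\sigma^\tau$, and failure has probability at most $n\tau^np^{\tau-n}$. Thus $\E\|\Phi\|^q\to0$.

\emph{Case (a).} Use the same scheme, but in the second phase apply no input and place $x_0$ in each packet.

\emph{Case (c).} The remote controller listens for $\tau$ steps. Let $\mathcal Z$ be the common kernel of the matrices $CA^k$ at the reception times. It can compute $\hat x=\Pi^\perp_{\mathcal Z}x_0$. We need only treat $B^L=0$. Indeed, $d(\lambda)\le1$ shows that (c) implies $p\rho^q<1$, so case (b) applies if $B^L\ne0$. The remote controller applies the $n$-step steering input for $A^\tau\hat x$. With $T=\tau+n$,
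\[
\Phi=\Pi^\perp_{\mathcal K}A^T\Pi^\perp_{\mathcal Z}+\sum_\lambda A^T\Pi_\lambda\Pi_{\mathcal Z}.
\]
The first term and the terms with $|\lambda|<1$ tend to zero uniformly in the loss pattern.

Let $|\lambda|\ge1$. The subspace $\mathcal Z$ is always the common kernel $\mathcal Z_S$ for some set $S$ of at most $n$ times. For each such $S$ with $\Pi_\lambda\mathcal Z_S\ne0$, fix $x\in\mathcal Z_S$ with $\Pi_\lambda x\ne0$. The event $\mathcal Z=\mathcal Z_S$ requires the loss of every packet with $CA^kx\ne0$. By Lemma \ref{le1} and a union bound, for large $\tau$,
\[
\PP(\Pi_\lambda\Pi_{\mathcal Z}\ne0)\le(\tau+1)^np^{\,d(\lambda)\tau-K_0}.
\]
Choose $\sigma>|\lambda|$ with $p^{d(\lambda)}\sigma^q<1$; this is also possible when $|\lambda|=1$. Since $\|A^T\Pi_\lambda\|\le K\sigma^\tau$, again $\E\|\Phi\|^q\to0$.
\end{proof}

\subsection{Noisy Case}

\begin{theorem}\label{th2}
Let Assumption \ref{as1} hold and let $q>0$.
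\begin{itemize}
\item[(a)] Some $u\in\mathcal U_{cod}$ has $J_q(u)<\infty$ if and only if $p\rho^q<1$.
\item[(b)] If $CA^iB^L\ne0$ for some $i\ge0$, then some $u\in\mathcal U_{raw}$ has $J_q(u)<\infty$ if and only if $p\rho^q<1$.
\item[(c)] If $CA^iB^L=0$ for all $i\ge0$, then some $u\in\mathcal U_{raw}$ has $J_q(u)<\infty$ if and only if $p<e^{-q/\kappa}$.
\end{itemize}
When the relevant condition holds, one policy works for all laws of $v_k$. When it fails, every policy in the set has $\inf_{\bar x\in\R^n}\E|x_N-\bar x|^q\to\infty$ as $N\to\infty$. For $q=2$, the condition thus decides whether some uniform bound on the state variance is feasible.
\end{theorem}

\begin{proof}
\textbf{Necessity.} A Gaussian vector with covariance $\Sigma$ and any mean has $q$th moment at least $c\|\Sigma\|^{q/2}$. Also, $\Pi^\perp_{\mathcal R}x_N$ is a linear function of $x_0$, the process noise and the remote inputs only.

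Suppose that $p\rho^q\ge1$, and take any policy in $\mathcal U_{cod}$. For $1\le t<N$, the events
\[
\eta_{N-t-1}=1,\qquad\eta_{N-t}=\dots=\eta_{N-1}=0
\]
are disjoint and have probabilities $(1-p)p^t$. On the $t$th event, $u^R_{0:N-1}$ does not depend on $w_{N-t-1}$. Given all other primitive variables, $\Pi^\perp_{\mathcal R}x_N$ is therefore Gaussian, and its covariance has norm at least $c\|\Pi^\perp_{\mathcal R}A^t\|^2\ge c\rho^{2t}$. Hence
\[
\E|x_N-\bar x|^q\ge c\sum_{t=1}^{N-1}(p\rho^q)^t\ge c(N-1).
\]
This proves necessity in (a) and (b).

For (c), suppose that $p^{d(\lambda)}|\lambda|^q\ge1$ for some $|\lambda|>1$, and let $h$ attain the minimum in \eqref{kappa}. Call time $k$ informative if $CA^kh\ne0$. These times form a periodic set of density $d(\lambda)>0$. The subspace $\mathcal R$ is unobservable, so $A$ is stable on it. Since $A^Ph=\lambda^Ph$, both $|A^kh|$ and $|\Pi^\perp_{\mathcal R}A^kh|$ lie between $c|\lambda|^k$ and $K|\lambda|^k$.

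For informative $j<N$, consider the event that $j$ is the last informative time before $N$ at which a packet arrives. These events are disjoint and have probabilities at least $c\,p^{d(\lambda)(N-j)}$. Either the real or the imaginary part of $A^{j+1}h/|A^{j+1}h|$, call it $e$, satisfies
\[
|\Pi^\perp_{\mathcal R}A^{N-j-1}e|\ge c|\lambda|^{N-j}.
\]
Since $Q_w>0$ and $|e|\le1$, we may write $w_j=\tilde w+\zeta e$, where $\zeta$ is an independent Gaussian scalar of fixed positive variance.

The direct effect of $\zeta$ on $y_k$ vanishes at uninformative times, and the local input has no effect on the output. By induction on time, the remote data and inputs before time $N$ do not depend on $\zeta$ on the event considered. Conditioning on everything except $\zeta$, this event contributes at least $c\,(p^{d(\lambda)}|\lambda|^q)^{N-j}\ge c$ to $\E|x_N-\bar x|^q$. The sum over informative $j$ diverges.

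\textbf{Sufficiency.} We may pass to the quotient by the unobservable subspace. The discarded component obeys a stable linear recursion driven by the remaining state, the inputs and $w_k$, so it inherits bounded $q$th moments. The quotient is observable and stabilizable. Its value of $\rho$ is no larger, and $d(\lambda)$ is unchanged for $|\lambda|\ge1$. Its local input matrix is nonzero exactly when $CA^iB^L\ne0$ for some $i$.

Repeat the controllers of Lemma \ref{le2} in every frame, ignoring earlier memory and clearing it at the end of the frame. Include their memories in $z_k$. The sensors are $Cx_k+v_k$ and, for raw packets, $\eta_kCx_k+\eta_kv_k$. Coded packets are part of $F_k$. The matrices depend only on the position in the frame and on its loss pattern, so they take finitely many values. Assumption \ref{as2} therefore holds.

Let each controller clip its own observation as in Theorem \ref{th1}, with $a=1$ and any $q_1>q$. The inputs are linear functions of $z_k$ and $\hat y^i_k$ with bounded coefficients. Hence $J_q(u)<\infty$ for every law of $v_k$.
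\end{proof}

\section{Optimal Tail Risk}

If $p=0$ or $\rho<1$, Theorem \ref{th2} allows every moment order. The law of the observation noise then determines the tail, as we now show for a class of heavy-tailed densities.

\begin{assumption}\label{as3}
$A$ has an eigenvalue of modulus greater than one. The noise $v_k$ has an even density $f$ with $f(y+h)\le Kf(y)$ for all $y$ and $|h|\le1$. The function
\[
\psi(h)=-\ln\int\sqrt{f(y)f(y-h)}\,dy
\]
satisfies $\psi(h)/g(\ln|h|)\to1$ as $|h|\to\infty$, where $g:[0,\infty)\to[0,\infty)$ is nondecreasing and regularly varying with index $\vartheta\ge0$.
\end{assumption}

Cauchy and Student noises satisfy the conditions on $f$; see Example 2. Define
\begin{equation}\label{D}
D(r)=\kappa\int_0^{\ln r}g(t)\,dt.
\end{equation}
The function $\psi$ is nonnegative and locally bounded. It tends to infinity because $\sqrt f\in L^2$, so $g\to\infty$. Karamata's theorem gives $\int_0^tg\sim tg(t)/(1+\vartheta)$ \citep{BGT87}. Hence, for fixed $K,\alpha>0$ and $r\to\infty$,
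\begin{equation}\label{RV}
D(r)/\ln r\to\infty,\qquad D(r)=r^{o(1)},\qquad D(Kr^\alpha)\sim\alpha^{1+\vartheta}D(r).
\end{equation}

The first lemma says that two plausible trajectories with distant endpoints have well-separated outputs.

\begin{lemma}\label{le3}
Let Assumptions \ref{as1} and \ref{as3} hold, and let $\delta\in(0,1)$. There is $K_\delta$ such that the following holds for all large $r$. Suppose that $\Delta_0,\dots,\Delta_\tau\in\R^n$ satisfy $|\Delta_{j+1}-A\Delta_j|\le D(r)$, and that $|\Pi_\lambda\Delta_\tau|\ge r$ for some $|\lambda|\ge1$. If $\tau\ge K_\delta\ln r$ or $|\Delta_0|\le D(r)$, then
\[
\sum_{j<\tau}\psi(C\Delta_j)\ge(1-\delta)D(r).
\]
\end{lemma}

\begin{proof}
Choose $\gamma>0$ with $(1-\gamma)^{3+\vartheta}>1-\delta$. Choose $\sigma>|\lambda|$ and $0<d_1<d(\lambda)$ with $d_1/\ln\sigma\ge(1-\gamma)\kappa$. Let $K_\delta\ge1/\ln\sigma$ for each of the finitely many $\lambda$. Solving the recursion gives
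\begin{equation}\label{back}
r\le K\sigma^j\big(|\Pi_\lambda\Delta_{\tau-j}|+D(r)\big),\qquad 0\le j\le\tau.
\end{equation}
Under either alternative of the lemma, $\sigma^\tau\ge r^{1-\gamma}$ for large $r$; for the second, take $j=\tau$ in \eqref{back}.

Fix $n_0$ with $d(\lambda)n_0-K_0\ge d_1n_0$. Let $S\subseteq\{0,\dots,n_0-1\}$ omit fewer than $d_1n_0$ indices. By Lemma \ref{le1}, if $CA^ix=0$ for all $i\in S$, then $\Pi_\lambda x=0$. Thus $|\Pi_\lambda x|\le K\max_{i\in S}|CA^ix|$, with one $K$ for all such $S$. It follows that, for every $x$, at least $d_1n_0$ indices $i<n_0$ satisfy $|CA^ix|\ge|\Pi_\lambda x|/K$.

Apply this to $x=\Delta_{\tau-ln_0}$ for each $l\ge1$ with $\sigma^{ln_0}\le r^{1-\gamma}$. For $i<n_0$ we have $|\Delta_{\tau-ln_0+i}-A^ix|\le KD(r)$. By \eqref{back} and \eqref{RV}, at least $d_1n_0$ times $j$ of this block satisfy
\[
|C\Delta_j|\ge cr\sigma^{-ln_0}-KD(r)\ge r^{1-\gamma}\sigma^{-ln_0}\ge1.
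\]
For $|h|\ge1$ we have $\psi(h)\ge(1-\gamma)g(\ln|h|)-K$. Summing over the blocks and using the monotonicity of $g$,
\[
\sum_{j<\tau}\psi(C\Delta_j)\ge\frac{(1-\gamma)d_1}{\ln\sigma}\int_0^{(1-\gamma)\ln r-n_0\ln\sigma}g(t)\,dt-K\ln r.
\]
By \eqref{RV}, the right side is at least $((1-\gamma)^{3+\vartheta}-o(1))D(r)$.
\end{proof}

\begin{lemma}\label{le4}
Under Assumptions \ref{as1} and \ref{as3}, the error $e_k=x^\circ_k-\E[x^\circ_k\mid y^\circ_{0:k}]$ satisfies
\[
\sup_k\PP(|e_k|>r)\le e^{-(1-o(1))D(r)}.
\]
\end{lemma}

\begin{proof}
We first build an estimator for each large $r$. Fix $\delta\in(0,1/4)$, take $q\ge n/\delta$, and write $D=D(r)$ and $\tau_0=\lceil K_\delta\ln r\rceil$. All bounds below are uniform in $k$.

If $k\ge\tau_0$, set $\tau=\tau_0$ and $R=e^{D/q}$, and let $\bar x$ be the estimator $\bar x_{k-\tau}$ of Corollary \ref{co2}. If $k<\tau_0$, set $\tau=k$, $R=D/2$ and $\bar x=0$. In both cases $\tau=o(D)$. For $0\le j\le\tau$, round $x^\circ_{k-\tau+j}-A^j\bar x$ to a nearest point $\xi_j\in\mathbb Z^n$. Let $\mathcal C$ be the set of integer sequences $\xi'_{0:\tau}$ with
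\[
|\xi'_0|\le R,\qquad\sum_{j<\tau}|\xi'_{j+1}-A\xi'_j|^2\le K_1D.
\]
Each $\xi_{j+1}-A\xi_j$ differs from $w_{k-\tau+j}$ by a bounded vector. For large $K_1$, Corollary \ref{co2} and Gaussian tail bounds give $\PP(\xi\notin\mathcal C)\le Ke^{-D}$.

For $\gamma>0$, the sums $\sum_{z\in\mathbb Z^n}e^{-\gamma|z-x|^2}$ are bounded by some $K(\gamma)$, uniformly in $x$. Summing over one time step after another, with $\gamma=\delta/(2K_1)$, yields
\[
\#\mathcal C\le(2R+1)^ne^{\gamma K_1D}K(\gamma)^\tau\le e^{2\delta D}.
\]

Put $\tilde y_j=y^\circ_{k-\tau+j}-CA^j\bar x$. Let $\hat\xi$ maximize $L(\xi')=\prod_{j<\tau}f(\tilde y_j-C\xi'_j)$ over $\mathcal C$, with ties broken in a fixed order. The noises $v_{k-\tau:k-1}$ are independent of the states and of $\bar x$. Given these, the density of $\tilde y$ is at most $K^\tau L(\xi)$, because the rounding errors are bounded. If $\xi\in\mathcal C$, the conditional probability of $\hat\xi=\xi'$ is therefore at most
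\[
K^\tau\int\sqrt{L(\xi)L(\xi')}\,d\tilde y=K^\tau\exp\Big(-\sum_{j<\tau}\psi\big(C(\xi'_j-\xi_j)\big)\Big).
\]
Apply Lemma \ref{le3} to $\Delta=\xi'-\xi$ and sum over $\mathcal C$. This gives
\[
\PP\big(|\Pi_\lambda(\hat\xi_\tau-\xi_\tau)|\ge r\text{ for some }|\lambda|\ge1\big)\le e^{-(1-4\delta)D}.
\]
Let $\Pi_+=\sum_{|\lambda|\ge1}\Pi_\lambda$. The vector $(I-\Pi_+)x^\circ_k$ is Gaussian with bounded mean and covariance. So the estimator $\Pi_+(A^\tau\bar x+\hat\xi_\tau)$ is within $(n+2)r$ of $x^\circ_k$, except with probability at most $2e^{-(1-4\delta)D}$.

Now let $\tilde x_k$ be a conditionally independent copy of $x_k^\circ$ given $y^\circ_{0:k}$. The estimator above has the same error law for $\tilde x_k$. Since $\delta$ is arbitrary, the triangle inequality and \eqref{RV} give
\begin{equation}\label{copy}
\sup_k\PP(|x^\circ_k-\tilde x_k|>r)\le e^{-(1-o(1))D(r)}.
\end{equation}
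Put $\Psi(r)=\exp\big((1-\delta)D(\max(r,r_0))\big)$, where $(1-\delta)\kappa g(\ln r_0)\ge1$. Beyond $r_0$ its derivative $(1-\delta)\kappa g(\ln r)\Psi(r)/r$ is nondecreasing, so $\Psi$ is convex and nondecreasing. Summing \eqref{copy} over dyadic intervals gives $\sup_k\E\Psi(|x^\circ_k-\tilde x_k|)<\infty$.

Since $e_k=\E[x^\circ_k-\tilde x_k\mid x^\circ_k,y^\circ_{0:k}]$, Jensen's inequality gives $\sup_k\E\Psi(|e_k|)<\infty$. Apply Markov's inequality and let $\delta\to0$.
\end{proof}

\begin{theorem}\label{th3}
Let Assumptions \ref{as1} and \ref{as3} hold, and let $r\to\infty$.
\begin{itemize}
\item[(a)] Uniformly over all policies in $\mathcal U_{cod}$,
\[
\liminf_{N\to\infty}\PP(|x_N|>r)\ge e^{-(1+o(1))D(r)}.
\]
\item[(b)] If $p=0$ or $\rho<1$, one certainty-equivalent policy in $\mathcal U_{raw}$ satisfies
\[
\sup_k\PP(|x_k|>r)\le e^{-(1-o(1))D(r)}.
\]
\end{itemize}
\end{theorem}

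\begin{proof}
\textbf{Lower bound.} By induction, all inputs up to time $k$ are functions of $(y^\circ_{0:k},\eta_{0:k})$. Hence $x_N-x^\circ_N$ is a function of $(y^\circ_{0:N-1},\eta_{0:N-1})$.

Let $\lambda$ and $h$ attain the minima in \eqref{kappa}. There is $t=\ln r/\ln|\lambda|+O(1)$ such that the real or the imaginary part of $h$, call it $e$, satisfies $|A^te|>2r$. Put $h_j=CA^je$. Then $|h_j|\le K|\lambda|^j$, and $h_j=0$ outside a $P$-periodic set of density $d(\lambda)$. Grouping the indices into periods gives
\begin{equation}\label{sumpsi}
\sum_{j<t}\psi(h_j)\le(1+o(1))\frac{d(\lambda)}{\ln|\lambda|}\int_0^{\ln r+K}g+Kt=(1+o(1))D(r).
\end{equation}

Take $N>t$. Condition on all primitive variables except $w_{N-t-1}$ and $v_{N-t:N-1}$. Replacing $w_{N-t-1}$ by $w_{N-t-1}+e$, and each $v_{N-t+j}$ by $v_{N-t+j}-h_j$, leaves $y^\circ_{0:N-1}$ unchanged. It therefore moves $x_N$ by $A^te$, and at least one of the two outcomes has $|x_N|>r$. With $\varphi$ the density of $w_k$,
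\begin{equation}\label{two}
2\PP(|x_N|>r)\ge\int\min\big(\varphi(w),\varphi(w+e)\big)dw\ \int\min\Big(\prod_{j<t}f(v_j),\prod_{j<t}f(v_j-h_j)\Big)dv.
\end{equation}
The first integral is bounded below by a positive constant.

For the second, give the $v_j$ independent densities $e^{\psi(h_j)}\sqrt{f(v)f(v-h_j)}$, and set $Z_j=\ln\big(f(v_j)/f(v_j-h_j)\big)$. The integral equals
\[
e^{-\sum_j\psi(h_j)}\,\E e^{-|\sum_jZ_j|/2}.
\]
Since $f$ is even, the map $v\mapsto h_j-v$ shows that $Z_j$ is symmetric. Also $\E e^{Z_j/2}=e^{\psi(h_j)}$, so $\PP(|Z_j|>z)\le2e^{\psi(h_j)-z/2}$ and $\E Z_j^2\le K(1+\psi(h_j))^2$. Consequently
\[
\E\Big|\sum_jZ_j\Big|\le K\sqrt{\ln r}\,g(\ln r)=o(D(r)).
\]
Jensen's inequality, \eqref{sumpsi} and \eqref{two} prove (a).

\textbf{Upper bound.} If $\rho<1$, use the local input alone and put $\tilde B=B^L$. If $p=0$, both controllers see every observation, and we put $\tilde B=B$. Choose $\Gamma$ with $A-\tilde B\Gamma$ Schur stable, and apply the input $-\Gamma\,\E[x_k\mid y_{0:k}]$. The response to past inputs is known, so the estimation error is the vector $e_k$ of Lemma \ref{le4}. Thus
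\[
x_{k+1}=(A-\tilde B\Gamma)x_k+\zeta_{k+1},\qquad\zeta_{k+1}=\tilde B\Gamma e_k+w_k,\qquad\zeta_0=x_0.
\]
By \eqref{RV}, the $\zeta_k$ satisfy the tail bound of Lemma \ref{le4}. For some $\sigma\in(0,1)$ we have $|x_k|\le K\sum_{j\le k}\sigma^{2j}|\zeta_{k-j}|$. Hence, for every $\delta\in(0,1)$ and all large $r$,
\[
\PP\Big(|x_k|>\frac{Kr}{1-\sigma}\Big)\le\sum_{j\le k}\PP(|\zeta_{k-j}|>r\sigma^{-j})\le\sum_{j\ge0}e^{-(1-\delta)D(r\sigma^{-j})}.
\]
Since $g\to\infty$, we have $D(r\sigma^{-j})\ge D(r)+j$ for large $r$. The sum is then at most a constant times $e^{-(1-\delta)D(r)}$, and (b) follows from \eqref{RV}.
\end{proof}

Since $D(r)=r^{o(1)}$, part (a) implies that $\E\exp(|x_N|^\alpha)\to\infty$ for every $\alpha>0$ and every policy. In the setting of part (b), all moments of the state can thus be bounded together, while no exponential moment of this kind can be bounded.

\section{Numerical Examples}

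The values below are computed from the theorems, without simulation.

\textbf{Example 1.} Let
\[
A=\mathrm{diag}(2,-2,0),\qquad C=[1\ \ 1\ \ 1],\qquad B^R=I,\qquad B^L=[0\ \ 0\ \ b]'.
\]
We may take $P=2$. The vector $h=(1,-1,0)'$ is invisible at even times, so $d(2)=1/2$ and $\kappa=1/(2\ln2)$. Also $\rho=2$.

If $b=0$, raw packets permit a bounded variance exactly when $p<1/16$. If $b\ne0$, the condition becomes $p<1/4$, although the local input reaches neither unstable mode. Coding and a downlink give no further increase. Both thresholds are the same for noiseless, Gaussian and Cauchy observations.

\textbf{Example 2.} Let $f$ be even and lie between two positive multiples of $(1+|y|)^{-m-\beta}$, where $\beta>0$ is the tail index. Split the integral defining $\psi$ into the balls of radius $|h|/2$ around $0$ and $h$, and the remainder. For large $|h|$, the integral has order
\[
|h|^{-(m+\beta)/2}\int_{|y|\le|h|/2}(1+|y|)^{-(m+\beta)/2}dy+|h|^{-\beta}.
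\]
Thus $g(t)=\min(\beta,(m+\beta)/2)\,t$. Under the conditions of Theorem \ref{th3}(b), the optimal tail is
\[
\exp\Big(-(1+o(1))\,\frac\kappa2\min\Big(\beta,\frac{m+\beta}2\Big)\ln^2r\Big).
\]
For the scalar plant $A=2$, $B^L=C=1$, the coefficient of $\ln^2r$ is $1/(2\ln2)\approx0.72$ with Cauchy noise. It is $1/\ln2\approx1.44$ with Student noise of three degrees of freedom.

\section{Conclusion}

For stabilizable and detectable linear plants with nondegenerate Gaussian process noise, the law of i.i.d.\ observation noise has no effect on which moments a local and a remote controller can keep bounded. The exact thresholds depend on the plant, the loss probability and, for raw packets, on whether the local input is visible in the output. For the densities of Assumption \ref{as3}, with $p=0$ or $\rho<1$, the noise law determines the optimal tail through \eqref{D}. The controllers that approach the thresholds use long frames and may have large transients. The least quadratic cost attainable with raw packets is not determined here.

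\end{document}
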